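\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Share}{\mathsf{Share}}

\title{Self-Correcting Analysts in Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The classical lower bounds of adaptive data analysis use analysts who know the population and turn this knowledge against the mechanism. Many real analysts are instead public programs. We show that the cost of adaptivity for such programs depends on what kind of stability they have.

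Call an analyst \emph{self-correcting} if the trajectory it follows under exact answers is locally attracting. We prove that all $t$ queries of such an analyst can be answered from $n$ samples with error $\tilde O(1/\sqrt n)$. This is the non-adaptive rate, up to factors polylogarithmic in $t$ and the dimension. The result needs no global contraction, no discretization of the state, and no continuity of the queries at individual data points.

Call an analyst \emph{conclusive} if its final conclusion is the same for all accurate answers. We prove that this kind of stability does not help. There is a deterministic public analyst that correctly decides a yes/no property of the population from any $t$ rounds of $\epsilon$-accurate answers, although every procedure needs $\Omega(t/\epsilon^2)$ samples to decide that property. Thus fresh data in every round is essentially optimal, even when there is no adversary and only one bit is wanted.
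\end{abstract}

\section{Introduction}

An analyst who chooses each question after seeing the previous answers can overfit a data set quickly. Adaptive data analysis \cite{dwork2015preserving} measures this effect in the statistical query model \cite{kearns}. A mechanism holds $n$ samples. In each of $t$ rounds, it must estimate the population means of $d_q$ bounded functions chosen by the analyst.

The worst case is now well understood. Non-adaptive queries can be answered with error $O(\sqrt{\log(td_q)/n})$. For adaptive queries, a fresh batch in each round gives $\tilde O(\sqrt{t/n})$, and differential privacy gives $\tilde O((td_q)^{1/4}/\sqrt n)$ \cite{bassily}. Gribelyuk et al.\ \cite{gribelyuk} recently improved the latter to $\tilde O(1/\sqrt n+\sqrt{td_q}/n)$. For scalar queries this matches the lower bounds from fingerprinting codes \cite{hardtullman,steinkeullman}. Further polynomial improvements in that model must therefore come from assumptions.

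Zrnic and Hardt \cite{zrnichardt} proposed to take these assumptions from control theory. They modeled the analyst as a dynamical system and proved rates $\tilde O(\sqrt{Kd_q/n})$ and $\tilde O((Kd_q)^{1/4}/\sqrt n)$ for systems with an effective memory of $K$ rounds. Their conditions must hold on the whole state space, which has to be discrete unless the system is linear. Their rates also remain polynomial in the dimension. They closed by calling for further study of the link between control-theoretic stability and generalization.

A second line of work limits what the analyst knows. In fingerprinting attacks, the analyst holds secrets about the population. Elder \cite{elder} removed this asymmetry and proved lower bounds for particular families of mechanisms. Nissim, Stemmer and Tsfadia \cite{nst} proved lower bounds for efficient mechanisms under cryptographic assumptions. Livni \cite{livni}, studying gradient descent, asked about the extreme case of a deterministic analyst whose strategy is fixed and known. We call such analysts \emph{public}.

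\subsection{Our Contributions}

We study two notions of stability for public analysts and determine the optimal error for each, up to logarithmic factors. The two answers lie at opposite ends of the possible range.

\paragraph{Self-correcting analysts.}
Consider the run in which every answer equals its population value. The analyst is self-correcting if small deviations from this one run shrink by a factor $\lambda<1$ per round and have a proportionally small effect on the population answers. Away from this run the analyst may do anything. It may also do anything when it is fed empirical answers.

\begin{thm}[Informal result for self-correcting analysts]
For fixed stability parameters, the $t$ queries of a self-correcting analyst can be answered with error $\tilde O(1/\sqrt n)$. The hidden factor is polylogarithmic in $t$ and in the dimensions of the state and of the queries. It does not depend on the data domain.
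\end{thm}

The theorem follows from a general statement about iterative estimators (Proposition~\ref{prop:track}). Suppose that one fresh batch of data turns rough estimates of $u_1,\dots,u_{i-1}\in\R^d$ into a sharper estimate of $u_i$. Then $O(\log(td))$ batches, in place of $t$, suffice to estimate all of $u_1,\dots,u_t$.

\paragraph{Conclusive analysts.}
One might hope that it is enough for the outcome of the analysis to be stable. An analyst is conclusive if it ends with a yes/no verdict that is the same for all accurate answers. This analyst has no secrets, and no accurate mechanism can influence its finding.

\begin{thm}[Informal result for conclusive analysts]
There is a hypothesis testing problem that a deterministic public analyst solves from any $t$ rounds of $\epsilon$-accurate answers to queries of dimension $\mathrm{poly}(t/\epsilon)$, but whose sample complexity is $\Omega(t/\epsilon^2)$.
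\end{thm}

Sample splitting matches this bound up to a logarithm. The bound is unconditional and applies to every test, including tests that never simulate the analyst. For scalar queries, it gives a testing problem that $k$ statistical queries of constant tolerance can solve but that requires $k^{\Omega(1)}$ samples. Hence polynomial lower bounds persist in the setting Livni asked about. To our knowledge, no bound beyond the non-adaptive one had been published for that setting.

\subsection{Proof Technique Overview}

The upper bound maintains a distribution over entire trajectories. Initially it gives mass $2^{-H}$ to a neighborhood of the true trajectory, where $H$ is polynomial in $td$. We feed this distribution to a version of the median mechanism \cite{rothroughgarden} with sparse vector noise \cite{dworkroth,hardtrothblum}. Given the true trajectory, that procedure would need at most $H$ corrections. Given a batch of data instead, it reproduces a typical transcript of this ideal run with a probability smaller by a factor of at most about $2^{H/10}$. So the \emph{law} of its output gives mass about $2^{-H/10}$ to a slightly larger neighborhood. We take this law as the new distribution and repeat $O(\log H)$ times. The procedure is far from differentially private, since its privacy loss is of order $H$. A logarithmic hierarchy with geometrically fewer corrections also appears in \cite{gribelyuk}, where it is used to reweight samples.

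The lower bound is a secret sharing scheme whose secret can be read by statistical queries. Each share contains a noisy copy of a hidden vector $u$. For every set of $j$ shares, we reflect $u$ across the span of their copies. This gives a second population with the same $j$ copies and the opposite secret. A fingerprinting identity, in the spirit of \cite{buv,steinkeullman}, shows that no estimate of $u$ can make these copies look typical for both populations. We use this to attach a smaller scheme to every possible estimate, in a way that is exactly invariant under the reflections. As in the attack of \cite{hardtullman}, each level of the recursion uses up one sample. The new difficulty is that a public analyst can be rewound, so the shares must reveal nothing even when all of its runs are examined together.

\section{Analysts as Public Dynamical Systems}

\subsection{Problem Setting}

Throughout, $\|\cdot\|$ is either the Euclidean norm or the maximum norm. The same choice is used for states and answers, and both theorems hold for both choices. All maps are Borel, and $c,C$ denote positive absolute constants.

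An analyst consists of an initial state $h_1\in\R^d$ and maps $f_i,\psi_i$ for $1\le i\le t$. In round $i$ it asks the query $f_i(h_i)$, a function from the data domain to the unit ball of $\R^{d_q}$. It receives an answer $a_i\in\R^{d_q}$ and moves to
\[
h_{i+1}=\psi_i(h_i,a_i).
\]
For a population $P$, write $\mu_i(h)=\EE_{X\sim P}[f_i(h)(X)]$. A run is \emph{$\epsilon$-accurate} if
\[
\max_{1\le i\le t}\|a_i-\mu_i(h_i)\|\le\epsilon .
\]
The \emph{exact run} $(h_i^*,a_i^*)$ is the one with $a_i^*=\mu_i(h_i^*)$ in every round.

A mechanism receives $n$ independent samples from $P$ and produces the answers. It does not know $P$, but it does know $h_1$ and the maps $f_i,\psi_i$. With the maximum norm, this is essentially the model of \cite{zrnichardt}, except that the analyst is public and its state space is continuous.

\section{Self-Correcting Analysts: Motivation and Generalization}

\begin{definition}[Self-correcting analyst]
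\label{def:self}
Let $\lambda\in[0,1)$, $L\ge0$ and $R>0$. An analyst is \emph{$(\lambda,L,R)$-self-correcting under $P$} if for all $i$, all $h$ with $\|h-h_i^*\|\le R$, and all $a$ with $\|a-\mu_i(h)\|\le R$,
\begin{align}
\|\psi_i(h,a)-h_{i+1}^*\|&\le\lambda\|h-h_i^*\|+L\|a-\mu_i(h)\|,\label{eq:contract}\\
\|\mu_i(h)-a_i^*\|&\le\|h-h_i^*\|.\label{eq:lip}
\end{align}
We call $\kappa=1+L/(1-\lambda)$ its \emph{gain}.
\end{definition}

The constant $1$ in \eqref{eq:lip} only fixes the scale of the state. Both conditions compare a nearby state with the exact run, and both involve the queries only through their population means.

Gradient descent with a changing objective is the basic example. Let $\psi_i(h,a)=h-\eta a$ with $0<\eta\le1$, and let $f_i(h)(X)$ be a stochastic gradient, of Euclidean norm at most one, of a population risk $F_i$. Suppose that $\alpha I\preceq\nabla^2F_i\preceq I$ within distance $R$ of $h_i^*$, for some $\alpha>0$. Then Definition~\ref{def:self} holds with $\lambda=1-\eta\alpha$ and $L=\eta$. The risks may be nonconvex elsewhere, and the individual gradients may be discontinuous. This is the situation in continuation and annealing methods, which follow a local minimum over a long distance.

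Population-level local contraction is also a standard tool in the analysis of the EM algorithm \cite{bwy}. There, one passes to finite samples either by proving uniform convergence for the model at hand or by using fresh data in each iteration.

Self-correction does not make empirical answers safe. Let $X$ be uniform on $\{-1,1\}^d$. Suppose the analyst asks for the mean of $X$, stores the answer as $h$, and then asks for the mean of $\mathrm{sign}\ip{h}{X}$. This analyst satisfies Definition~\ref{def:self} with $\lambda=0$. It is also the textbook attack on empirical means, and it produces constant error once $d$ is of order $n$.

\subsection{Restarted Analyst}

We begin with a local version of the truncated analyst of \cite{zrnichardt}. A \emph{block} $Z$ consists of $K$ independent batches of $b$ samples each. Given guesses $v_{<i}=(v_1,\dots,v_{i-1})$ for the earlier states, define $\Gamma_i(v_{<i};Z)$ as follows. Start the analyst in state $v_{i-K}$ at time $i-K$, or in state $h_1$ at time $1$ if $i\le K$. Answer each query by its mean on the next unused batch, and return the state reached at time $i$.

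\begin{lemma}
\label{lem:restart}
Let the analyst be $(\lambda,L,R)$-self-correcting under $P$. Let $0<\gamma\le r\le R$ and $\beta\in(0,1)$, and take
\[
K=\Big\lceil\frac{\log(2r/\gamma)}{1-\lambda}\Big\rceil,\qquad
b=\Big\lceil\frac{32\kappa^2}{\gamma^2}\log\frac{2td_q}{\beta}\Big\rceil .
\]
For every $i\le t$ and every fixed $v_{<i}$ with $\|v_j-h_j^*\|\le r$ for all $j<i$,
\[
\PP\big(\|\Gamma_i(v_{<i};Z)-h_i^*\|>\gamma\big)\le\beta .
\]
\end{lemma}

If the contraction were global, we could always restart from the origin, and a union bound would finish the proof. Under local contraction, the restart point must already be close to the exact run. It must therefore depend on the data, and the lemma no longer applies to any block used to find it.

\subsection{Generalization via Repeated Compression}

The next result removes this circularity with logarithmically many blocks.

\begin{proposition}
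\label{prop:track}
Let $u_1,\dots,u_t\in\R^d$ be unknown vectors of norm at most $D$. Let $0<r\le D$, $\delta\in(0,1)$ and $\Lambda\ge\log(e\,td\log(eD/r)/\delta)$. For a small enough constant $c$, put
\[
\gamma=cr/\Lambda^{5/2},\qquad \beta=c\delta/(t\Lambda).
\]
Let $Z$ be a random variable and let $\Gamma_1,\dots,\Gamma_t$ be known maps. Suppose that for every $i$ and every fixed $v_{<i}$ with $\|v_j-u_j\|\le r$ for all $j<i$,
\[
\PP\big(\|\Gamma_i(v_{<i};Z)-u_i\|>\gamma\big)\le\beta .
\]
Then $O(\Lambda)$ independent copies of $Z$ suffice to compute $v_1,\dots,v_t$ such that $\max_i\|v_i-u_i\|\le r$ with probability at least $1-\delta$.
\end{proposition}

The algorithm is built from the following \emph{filter}. Its inputs are a finitely supported distribution $\nu$ on $\R^k$, parameters $\rho,E,\sigma>0$, and a \emph{source} $s$, which is a list of functions $s_p:\R^{p-1}\to\R$ for $p\le k$. All noise variables are independent with density $e^{-|x|/\sigma}/(2\sigma)$. At the start, every point in the support of $\nu$ is alive, and a noise variable $\zeta$ is drawn. The filter then computes its output $w\in\R^k$, for $p=1,\dots,k$ in order:
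\begin{enumerate}
\item If no point is alive, set $w_p=0$ and go to the next coordinate. Otherwise let $\bar w$ be the smallest median of coordinate $p$ under $\nu$ conditioned on the living points.
\item For $\varsigma=+1$ and then $\varsigma=-1$, draw new noise $\xi$ and \emph{fire} if
\[
\varsigma\,(s_p(w_{<p})-\bar w)+\xi\ge\rho+E+\zeta .
\]
On firing, kill all points $w'$ with $\varsigma(w'_p-\bar w)\le0$, redraw $\zeta$, and return to step 1 with the same $p$.
\item If neither comparison fires, set $w_p=\bar w$.
\end{enumerate}
Each firing kills at least half of the living mass. Since the support is finite, the filter terminates. Its \emph{transcript} is the list of outcomes of the comparisons. Given $\nu$, the transcript determines the medians and the output.

\begin{lemma}
\label{lem:ideal}
Let $H\ge2k$ and $\sigma=E/(2\log(100H))$. Suppose that $\nu\{w:\|w-w^*\|_\infty\le\rho\}\ge2^{-F}$ for some $w^*\in\R^k$ and $F\le H$. Run the filter with the constant source $s_p=w_p^*$. With probability at least $0.95$, it fires at most $F$ times and its output satisfies $\|w-w^*\|_\infty\le\rho+2E$.
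\end{lemma}

\begin{lemma}
\label{lem:ratio}
Fix a transcript with at most $F$ firings and output $w$. Suppose that $|s_p(w_{<p})-w_p^*|\le\sigma/60$ for all $p$. Then the probability of this transcript under the source $s$ is at least $e^{-(F+1)/20}$ times its probability under the constant source $w^*$.
\end{lemma}

Iterating these two lemmas proves Proposition~\ref{prop:track}. Together with Lemma~\ref{lem:restart}, this gives the main upper bound.

\begin{theorem}
\label{thm:upper}
Fix an analyst, parameters $\lambda,L,R,D$, an accuracy $0<\epsilon\le\min\{1,R,D\}$, and $\delta\in(0,1)$. Put $\Lambda=\log(6\,t\,d\,d_q\log(20D/\epsilon)/\delta)$. There is a mechanism that uses
\[
n\le C\,\frac{\kappa^2\,\Lambda^8}{(1-\lambda)\,\epsilon^2}
\]
samples and has the following property. For every $P$ under which the analyst is $(\lambda,L,R)$-self-correcting and $\max_i\|h_i^*\|\le D$, the run is $\epsilon$-accurate with probability at least $1-\delta$.
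\end{theorem}

A single query already requires $\Omega(1/\epsilon^2)$ samples. For fixed $\lambda$ and $L$, the bound is therefore optimal up to the factor $\Lambda^8$.

\subsection{Limitations}

\textbf{Access to the analyst.}
The mechanism simulates the analyst from many states, so it needs the analyst's code. The mechanisms of \cite{zrnichardt} do not. Their classes of analysts and ours are incomparable.

\textbf{Running time.}
The distributions over trajectories have exponentially large support. Theorem~\ref{thm:upper} concerns samples only, and we do not know an efficient mechanism with the same guarantee.

\section{Conclusive Analysts: Motivation and Lower Bound}

We now let the analyst end with a \emph{verdict} in $\{0,1\}$, which is a function of $h_{t+1}$.

\begin{definition}[Conclusive analyst]
Let $\Pp_0,\Pp_1$ be families of populations. An analyst is \emph{$\epsilon$-conclusive for $(\Pp_0,\Pp_1)$} if, for each $y\in\{0,1\}$ and $P\in\Pp_y$, every $\epsilon$-accurate run ends with verdict $y$.
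\end{definition}

This is the usual notion of a deterministic statistical query algorithm for a testing problem. There is some reason to expect such analysts to be cheap. If $\Pp_0$ is a single population, a test can compute the exact run under that population and check its queries against the data non-adaptively. This takes $O(\log(td_q)/\epsilon^2)$ samples. We show that nothing similar is possible when both hypotheses are composite.

\subsection{Mirrored Populations}

Fix an integer $m\ge1$ and put
\[
\ell=4(m+1)^2,\qquad \tau=\frac1{20\ell(m+1)},\qquad \eta=\frac{\tau}{4m+4},\qquad N=\frac{100m}{\eta^2}=O(m^9).
\]
We will split a bit into $N$ shares so that any $m$ of them reveal nothing. The first step is a family of configurations that is closed under reflections.

\begin{lemma}
\label{lem:mirror}
There is an integer $d_0=O(m^9)$ with $d_0>N$ such that the following objects exist for each $1\le j\le m$: a space $\Omega=\Omega_0\sqcup\Omega_1$ with a probability measure $Q_y$ on each $\Omega_y$; orthonormal vectors $u(\omega),\xi_1(\omega),\dots,\xi_N(\omega)\in\R^{d_0}$ for each $\omega\in\Omega$; and an involution $T_S$ of $\Omega$ for each $S\subseteq[N]$ of size $j$. Writing $g_z=u+\xi_z$, they satisfy:
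\begin{enumerate}
\item[(a)] $T_S$ exchanges $\Omega_0$ with $\Omega_1$ and maps $Q_0$ to $Q_1$.
\item[(b)] $g_z(T_S\omega)=g_z(\omega)$ for $z\in S$, and $u(\omega)+u(T_S\omega)=\frac{2}{j+1}\sum_{z\in S}g_z(\omega)$.
\item[(c)] Let $\omega'=T_{S_i}\cdots T_{S_1}\omega$, where $1\le i\le2\ell$ and consecutive sets differ. Then $|\ip{\xi_z(\omega)}{\xi_{z'}(\omega')}|\le1/\ell$ for all $z\in[N]$ and $z'\notin S_i$.
\end{enumerate}
\end{lemma}

Fix a finite $0.1$-net $\mathcal N$ of the unit sphere in $\R^{d_0}$, and let $\mathcal R=\eta\mathbb Z\cap[1/2,2]$. A \emph{slab} is a pair $A=(x,r)\in\mathcal N\times\mathcal R$. We write $g\in A$ if $|\ip xg-r|\le\tau$. The \emph{error} of $A$ at $\omega$ is
\[
\theta_A(\omega)=r-\ip{x}{u(\omega)}.
\]
By Bessel's inequality, a slab with small error contains almost all of the vectors $g_z(\omega)$. The following lemma is the core of the construction. It labels the slabs so that those with small error carry the secret, while the labels of slabs containing the vectors of $S$ are unchanged by $T_S$.

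\begin{lemma}
\label{lem:label}
In the setting of Lemma~\ref{lem:mirror}, every slab $A$ has a labeling $\chi_A:\Omega\to\{0,1\}$ such that:
\begin{enumerate}
\item[(a)] If $\omega\in\Omega_y$ and $|\theta_A(\omega)|\le\tau$, then $\chi_A(\omega)=y$.
\item[(b)] If $|S|=j$ and $g_z(\omega)\in A$ for all $z\in S$, then $\chi_A(T_S\omega)=\chi_A(\omega)$.
\end{enumerate}
\end{lemma}

\subsection{Lower Bound via Secret Sharing}

For $0\le j\le m$ and a bit $y$, we define a random list $\Share_j(y)=(X_1,\dots,X_N)$. In $\Share_0(y)$, every share equals $y$. For $j\ge1$, use the objects of Lemmas~\ref{lem:mirror} and~\ref{lem:label} for this $j$:
\begin{enumerate}
\item Draw $\omega\sim Q_y$.
\item Independently for every slab $A$, draw $(X_1^A,\dots,X_N^A)\sim\Share_{j-1}(\chi_A(\omega))$.
\item Let $X_z$ consist of $g_z(\omega)$ and the sub-shares $X_z^A$ for those slabs $A$ that contain $g_z(\omega)$.
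\end{enumerate}

\begin{proposition}
\label{prop:secret}
For every $S\subseteq[N]$ with $|S|\le j$, the law of $(X_z)_{z\in S}$ under $\Share_j(y)$ does not depend on $y$.
\end{proposition}

Nevertheless, the bit can be read by statistical queries of constant tolerance, even if some answers are arbitrary.

\begin{proposition}
\label{prop:reader}
There is a deterministic analyst that asks $6m$ queries with values in the Euclidean unit ball of $\R^{d_0}$ and casts a number of votes in $\{0,1\}$, with the following property. Let $P$ be uniform on the shares of any outcome of $\Share_m(y)$. If at most $B$ answers have Euclidean error above $0.01$, then the number of votes for $y$ minus the number of votes for $1-y$ is at least $m-5B$.
\end{proposition}

The tolerance to bad answers lets us run about $1/\epsilon^2$ copies in parallel on disjoint parts of the population. Splitting the population in this way is familiar from \cite{buv,livni,lyutalwar}.

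\begin{theorem}
\label{thm:lower}
Let $0<\epsilon\le c$ and $t\ge C\log(1/\epsilon)$. There are families $\Pp_0,\Pp_1$ and a deterministic public analyst with $t$ rounds and $d_q\le Ct^9/\epsilon^2$ such that:
\begin{enumerate}
\item[(a)] The analyst is $\epsilon$-conclusive for $(\Pp_0,\Pp_1)$.
\item[(b)] Every test that uses $n\le ct/\epsilon^2$ samples is wrong with probability at least $0.45$ on some $P\in\Pp_0\cup\Pp_1$.
\end{enumerate}
In particular, with this many samples, no mechanism makes the run $\epsilon$-accurate with probability above $0.55$ for every $P\in\Pp_0\cup\Pp_1$.
\end{theorem}

Sample splitting uses $O(t\log(td_q)/\epsilon^2)$ samples, so the bound is tight up to a logarithm.

\subsection{Limitations}

\textbf{Scalar queries.}
Take the maximum norm and a constant $\epsilon$, and ask the coordinates one at a time. Theorem~\ref{thm:lower} then gives a problem that is solved by $k$ scalar queries and needs $\Omega(k^{1/10})$ samples. The general upper bound is $\tilde O(\sqrt k)$ \cite{bassily}. We have not determined the best exponent.

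\textbf{Size of the data points.}
Each share has exponentially many components. The theorem rules out better guarantees that hold uniformly over data domains. It says nothing about small domains.

\section{Summary}

For a public analyst, local stability of the exact run is enough to recover the non-adaptive rate up to polylogarithmic factors. Stability of the final verdict is not enough to improve on sample splitting. So the polynomial cost of adaptivity can arise without any adversary, and a standard control-theoretic condition removes it. The main open question is whether self-correcting analysts can be served at this rate in polynomial time.

\appendix

\section{Preliminaries}

We use four standard results.

\begin{fact}[Hoeffding's inequality; \cite{pinelis} for the Euclidean norm]
\label{fact:conc}
The mean of $b$ i.i.d.\ vectors in the unit ball of $\R^{d_q}$ is farther than $\alpha$ from its expectation with probability at most $2d_q\exp(-b\alpha^2/8)$.
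\end{fact}

\begin{fact}[Spherical caps \cite{ball}]
\label{fact:cap}
If $\xi$ is uniform on the unit sphere of a $p$-dimensional subspace and $\|x\|_2\le1$, then $\PP(|\ip x\xi|>\alpha)\le2\exp(-p\alpha^2/2)$.
\end{fact}

\begin{fact}[Graphs of large girth \cite{erdossachs}]
\label{fact:girth}
For all $\Delta,g\ge3$, there is a $\Delta$-regular graph with girth at least $g$ and at most $4\Delta^g$ vertices.
\end{fact}

\begin{fact}[Kashin representations \cite{lv}]
\label{fact:kashin}
There is an absolute constant $K_0$ such that, for every $p$, there are a map $\phi$ from the Euclidean unit ball of $\R^p$ to $[-1,1]^{2p}$ and a linear map $W:\R^{2p}\to\R^p$ with $W\phi(x)=x$ and $\|Wa\|_2\le K_0\|a\|_\infty$.
\end{fact}

\section{Self-Correcting Analysts: Proofs}

\subsection{Proof of Lemma \ref{lem:restart}}

The restarted analyst asks fewer than $t$ queries. Each batch is independent of the query it answers. By Fact~\ref{fact:conc}, with probability at least $1-\beta$ all answers have error at most $\gamma/(2\kappa)\le R$. Assume this event.

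Let $e_j$ be the distance to the exact run after $j$ steps, so that $e_0\le r$. As long as $e_j\le R$, condition \eqref{eq:contract} gives $e_{j+1}\le\lambda e_j+(1-\lambda)\gamma/2$. By induction,
\[
e_j\le\lambda^je_0+(1-\lambda^j)\gamma/2\le r\le R.
\]
If $i\le K$, then $e_0=0$. Otherwise there are $K$ steps, and $\lambda^Kr\le e^{-(1-\lambda)K}r\le\gamma/2$. In both cases the final distance is at most $\gamma$. \qed

\subsection{Proof of Lemma \ref{lem:ideal}}

Draw the noise variables in advance, in the order in which they are used. With probability at least $1-5He^{-E/(2\sigma)}=0.95$, the first $\lfloor5H\rfloor$ of them are less than $E/2$ in absolute value. Assume this event, and consider the filter while it uses only these variables.

A firing with sign $\varsigma$ implies $\varsigma(w_p^*-\bar w)>\rho$. Every $w'$ within distance $\rho$ of $w^*$ then has $\varsigma(w'_p-\bar w)>0$ and stays alive. The living mass is thus always at least $2^{-F}$, so there are at most $F$ firings.

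A run with at most $F$ firings requests at most $2k+3F+1\le5H$ noise variables. Hence the filter terminates without using any others. Finally, when $w_p$ is set, neither comparison has fired, so $|w_p^*-w_p|\le\rho+2E$. \qed

\subsection{Proof of Lemma \ref{lem:ratio}}

This is the usual sparse vector argument \cite{dworkroth}. Put $\alpha=\sigma/60$. Take any noise vector that produces the transcript under the source $w^*$. Add $\alpha$ to every threshold variable $\zeta$, and add $2\alpha$ to the variable $\xi$ of every comparison that fires.

Along this transcript, the two sources differ by at most $\alpha$. So the shifted noise produces the same outcome in every comparison under the source $s$. The shift is a translation that depends only on the transcript, and its $\ell_1$ norm is at most $(F+1)\alpha+2F\alpha\le3(F+1)\alpha$. It therefore multiplies the noise density by at least $e^{-3(F+1)\alpha/\sigma}=e^{-(F+1)/20}$. \qed

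\subsection{Proof of Proposition \ref{prop:track}}

\paragraph{Coordinates.}
For the maximum norm, let $M_1,\dots,M_t$ be identity matrices. For the Euclidean norm, let them be independent Haar orthogonal matrices multiplied by $\sqrt d$. In both cases $\|x\|\le\|M_ix\|_\infty$ for all $x$. By Fact~\ref{fact:cap}, for each fixed $x$ and $\alpha\ge1$,
\begin{equation}
\label{eq:sketch}
\PP\big(\|M_ix\|_\infty>\alpha\|x\|\big)\le2d\,e^{-\alpha^2/2}.
\end{equation}
Let $k=td$. We identify a trajectory $(v_1,\dots,v_t)$ with the vector $w=(M_1v_1,\dots,M_tv_t)\in\R^k$. Let $w^*$ correspond to $(u_1,\dots,u_t)$. It suffices to find $w$ with $\|w-w^*\|_\infty\le r$.

\paragraph{The algorithm.}
Put
\[
H=k\log_2(5\sqrt dD/r),\quad J=\lceil\log_{10}(2H)\rceil,\quad E=\frac r{4J},\quad
\sigma=\frac{E}{2\log(100H)},\quad \rho_j=\frac r2+2jE.
\]
Then $H\ge2k$, $J=O(\Lambda)$, $\sigma=\Omega(r/\Lambda^2)$ and $\rho_J=r$.

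Let $\nu_0$ be uniform on $(r\mathbb Z\cap[-\sqrt dD-r,\sqrt dD+r])^k$. This grid has at most $2^H$ points, and one of them is within $\rho_0$ of $w^*$.

Let $Z_0,\dots,Z_{J-1}$ be independent copies of $Z$. The $j$th \emph{empirical source} supplies the entries of $M_i\Gamma_i(v_{<i};Z_j)$ in the coordinates of time $i$, where $v_{<i}$ is the trajectory output so far. Define $\nu_{j+1}$ as the law, over the noise only, of the output of the filter with inputs $\nu_j,\rho_j,E,\sigma$ and this source. It is supported on the same grid. The algorithm returns a coordinatewise median of $\nu_J$.

\paragraph{The ideal runs.}
For the analysis, the $j$th \emph{ideal run} is the filter with inputs $\nu_j,\rho_j,E,\sigma$, the constant source $w^*$, and independent noise. Let $v$ be its output trajectory. Let $\mathcal B_j$ be the event that, for some $i$,
\[
\|v_{i'}-u_{i'}\|\le r\ \text{ for all }i'<i
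\qquad\text{and}\qquad
\|M_i(\Gamma_i(v_{<i};Z_j)-u_i)\|_\infty>\sigma/60 .
\]

The first $p$ outputs of the filter depend on $\nu$ only through its marginal on the first $p$ coordinates. By induction on $j$, the marginal of $\nu_j$ on the coordinates of times before $i$ is therefore a function of $M_{<i}$ and $Z_{<j}$. Hence, in the $j$th ideal run, $v_{<i}$ is independent of $(M_i,Z_j)$. The hypothesis and \eqref{eq:sketch} now give
\[
\PP(\mathcal B_j)\le t\big(\beta+2d\,e^{-\alpha^2/2}\big),\qquad \alpha=\frac{\sigma}{60\gamma}=\Omega(\sqrt\Lambda/c).
\]
For small enough $c$, this is at most $\delta/(20J)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ the matrices and data satisfy
\[
\PP(\mathcal B_j\mid M_1,\dots,M_t,Z_0,\dots,Z_{J-1})\le0.05\qquad\text{for all }j<J.
\]
Fix such matrices and data.

\paragraph{Compression.}
Let $H_j=-\log_2\nu_j\{w:\|w-w^*\|_\infty\le\rho_j\}$, so that $H_0\le H$. Suppose $H_j\le H$. Consider the transcripts of the $j$th ideal run that have at most $H_j$ firings, have output within $\rho_{j+1}$ of $w^*$, and avoid $\mathcal B_j$. By Lemma~\ref{lem:ideal}, they have total probability at least $0.9$.

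Since $\rho_{j+1}\le r$, the output of each such transcript satisfies $\|v_i-u_i\|\le r$ for all $i$. Because $\mathcal B_j$ does not occur, the empirical source is within $\sigma/60$ of $w^*$ along the whole transcript. Applying Lemma~\ref{lem:ratio} and summing over these transcripts gives
\[
2^{-H_{j+1}}\ge0.9\,e^{-(H_j+1)/20},\qquad\text{so}\qquad H_{j+1}\le\frac14+\frac{H_j}{10}\le H.
\]
It follows that $H_J\le5/18+10^{-J}H<1$. More than half of the mass of $\nu_J$ is thus within distance $r$ of $w^*$, and so is every coordinatewise median of $\nu_J$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Put $r=\epsilon/6$. Apply Proposition~\ref{prop:track} with $u_i=h_i^*$, failure probability $\delta/2$, and the value of $\Lambda$ in the theorem. Lemma~\ref{lem:restart} supplies its hypothesis, with
\[
K=O\Big(\frac{\log(2\Lambda)}{1-\lambda}\Big),\qquad b=O\Big(\frac{\kappa^2\Lambda^6}{\epsilon^2}\Big).
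\]
With probability at least $1-\delta/2$, we obtain states $v_i$ with $\|v_i-h_i^*\|\le r$ for all $i\le t$.

Take one more batch of size $b$, and let $\hat a_i$ be the mean of $f_i(v_i)$ on it. By Fact~\ref{fact:conc}, with probability at least $1-\delta/2$ we have $\|\hat a_i-\mu_i(v_i)\|\le r$ for all $i$. On both events, \eqref{eq:lip} gives $\|\hat a_i-a_i^*\|\le2r$.

The mechanism now selects a sequence $a_1,\dots,a_t$ such that the states $h_i$ it induces satisfy
\[
\|a_i-\hat a_i\|\le2r\quad\text{and}\quad\|h_i-v_i\|\le r\qquad\text{for all }i\le t.
\]
These conditions do not involve $P$, and the exact run satisfies them on the two events above. A universally measurable selection exists by the Jankov--von Neumann theorem. The mechanism answers with the selected sequence, or arbitrarily if there is none. Since $\|h_i-h_i^*\|\le2r\le R$, condition \eqref{eq:lip} yields
\[
\|a_i-\mu_i(h_i)\|\le\|a_i-\hat a_i\|+\|\hat a_i-a_i^*\|+\|a_i^*-\mu_i(h_i)\|\le6r=\epsilon .
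\]
The total number of samples is $O(\Lambda Kb)$, which is within the stated bound. \qed

\section{Conclusive Analysts: Proofs}

\subsection{Proof of Lemma \ref{lem:mirror}}

Let $\Delta=\binom Nj$. Take the bipartite double cover of a graph from Fact~\ref{fact:girth}. This is a $\Delta$-regular bipartite graph with sides $V_0,V_1$, girth greater than $2\ell$, and at most $8\Delta^{2\ell+1}$ vertices. By K\H{o}nig's theorem its edges split into $\Delta$ perfect matchings, which we index by the sets $S$.

Let $e_0,\dots,e_N$ be standard basis vectors of $\R^{d_0}$, and let $E_S$ be the span of $e_0$ and the $e_z$ with $z\in S$. For each edge $vv'$ of the matching $S$, with $v\in V_0$, define an orthogonal matrix $O_{vv'}$ as follows. On $E_S$, it is the reflection across the span of $\{e_0+e_z:z\in S\}$. On $E_S^\perp$, it is Haar orthogonal, independently for each edge. Put $O_{v'v}=O_{vv'}^{-1}$, which has the same form.

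Let $\Omega_y=V_y\times O(d_0)$, and let $Q_y$ be the product of the uniform and Haar measures. For $\omega=(v,U)$, set
\[
u(\omega)=Ue_0,\qquad \xi_z(\omega)=Ue_z,\qquad T_S\omega=(v',UO_{vv'}),
\]
where $v'$ is the partner of $v$ in the matching $S$. Each $T_S$ is an involution, and (a) follows from the invariance of Haar measure.

The matrix $O_{vv'}$ fixes $e_0+e_z$ for $z\in S$. The projection of $e_0$ onto the span of these vectors is $\frac1{j+1}\sum_{z\in S}(e_0+e_z)$, since this vector and $e_0$ both have inner product $1$ with each of them. This proves (b).

It remains to choose the edge matrices so that (c) holds. The inner product in (c) equals $\ip{e_z}{O_1\cdots O_ie_{z'}}$, where $O_1,\dots,O_i$ are the matrices along a non-backtracking walk. It does not depend on $U$. By the girth bound, the edges of the walk are distinct. Since $z'\notin S_i$, given $O_1,\dots,O_{i-1}$ the vector $O_ie_{z'}$ is uniform on the unit sphere of $E_{S_i}^\perp$. By Fact~\ref{fact:cap}, the inequality in (c) fails with probability at most
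\[
2\exp\big(-(d_0-m-1)/(2\ell^2)\big).
\]
There are $\exp(O(\ell m\log N))$ choices of the walk and of $z,z'$. So some choice of matrices satisfies all the inequalities when $d_0=N+\lceil C\ell^3m\log N\rceil=O(m^9)$. Fix such a choice. \qed

\subsection{Proof of Lemma \ref{lem:label}}

Fix $A=(x,r)$. Call a step from $\omega$ to $T_S\omega$ an \emph{$A$-move} if $g_z(\omega)\in A$ for all $z\in S$. By Lemma~\ref{lem:mirror}(b), the reverse step is then also an $A$-move. Call $\omega$ \emph{centered} if $|\theta_A(\omega)|\le\tau$.

Set $\chi_A(\omega)=1$ exactly when some finite, possibly empty, sequence of $A$-moves leads from $\omega$ to a centered point of $\Omega_1$. This function is Borel, because there are countably many sequences of sets. It satisfies (b), and it satisfies (a) for $y=1$. Every move exchanges $\Omega_0$ and $\Omega_1$. So for $y=0$, it suffices to show that no odd number of $A$-moves joins two centered points.

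Suppose that $\omega_0,\dots,\omega_p$ is such a sequence, with $\omega_i=T_{S_i}\omega_{i-1}$. After cancelling repeated moves, we may assume $S_i\ne S_{i+1}$ for all $i$. Write $\theta_i=\theta_A(\omega_i)$. By Lemma~\ref{lem:mirror}(b),
\[
\theta_{i-1}+\theta_i=2r-\frac2{j+1}\sum_{z\in S_i}\ip{x}{g_z(\omega_i)}.
\]
Each of the $j$ inner products is within $\tau$ of $r$, so
\[
\Big|\theta_{i-1}+\theta_i-\frac{2r}{j+1}\Big|\le2\tau .
\]
Since $|\theta_0|\le\tau$, it follows that $\theta_i\ge\frac{2r}{j+1}-(2i+1)\tau$ for odd $i$. Now use $r\ge1/2$ and $j\le m$. For odd $i\le\min\{p,2\ell-1\}$,
\begin{equation}
\label{eq:far}
\theta_i-\tau\ge\frac1{m+1}-4\ell\tau=\frac{0.8}{m+1}.
\end{equation}
None of these points is centered. As $p$ is odd and $\omega_p$ is centered, we get $p\ge2\ell+1$.

For each odd $i\le2\ell-1$, choose $z_i\in S_{i+1}\setminus S_i$ and put $\zeta_i=\xi_{z_i}(\omega_i)$. Since $g_{z_i}(\omega_i)\in A$, inequality \eqref{eq:far} gives
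\[
\ip{x}{\zeta_i}=\ip{x}{g_{z_i}(\omega_i)}-r+\theta_i\ge\frac{0.8}{m+1}.
\]
By Lemma~\ref{lem:mirror}(c), these $\ell$ unit vectors have pairwise inner products at most $1/\ell$. Therefore
\[
\frac{0.8\,\ell}{m+1}\le\Big\|\sum_i\zeta_i\Big\|_2\le\sqrt{2\ell}.
\]
This forces $\ell\le3.125(m+1)^2$, contradicting $\ell=4(m+1)^2$. \qed

\subsection{Proof of Proposition \ref{prop:secret}}

We use induction on $j$. The case $j=0$ is trivial. For $j\ge1$, we may assume $|S|=j$.

Given $\omega$, the sharings attached to different slabs are independent. If a slab $A$ misses $g_z(\omega)$ for some $z\in S$, then $S$ holds at most $j-1$ of its sub-shares. By induction, their law does not depend on $\chi_A(\omega)$. Hence the conditional law of $(X_z)_{z\in S}$ depends on $\omega$ only through the vectors $(g_z(\omega))_{z\in S}$ and the labels of the slabs that contain all of them.

By Lemmas~\ref{lem:mirror}(b) and~\ref{lem:label}(b), these data are the same at $\omega$ and at $T_S\omega$. Since $T_S$ maps $Q_0$ to $Q_1$, the unconditional law is the same for $y=0$ and $y=1$. \qed

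\subsection{Proof of Proposition \ref{prop:reader}}

The analyst walks down the tree of sharings and backtracks when it detects a mistake, as in noisy search \cite{frpu}.

\paragraph{Notation.}
Fix an outcome of $\Share_m(y)$. A \emph{path} $\pi=(A_1,\dots,A_i)$ with $0\le i\le m$ names one of the nested sharings, of type $\Share_{m-i}$. If $i<m$, let $\omega_\pi$ be the point drawn in that sharing. For $a\le i$, write $A_a=(x_a,r_a)$, let $\omega_a$ be the point of the path $(A_1,\dots,A_{a-1})$, and put
\[
\theta_a=\theta_{A_a}(\omega_a),\qquad
o_{z,a}=\ip{x_a}{g_z(\omega_a)}-r_a=\ip{x_a}{\xi_z(\omega_a)}-\theta_a .
\]
Index $z$ \emph{holds} $\pi$ if $|o_{z,a}|\le\tau$ for all $a\le i$. This happens exactly when $X_z$ contains a share of the sharing named by $\pi$.

Index $z$ is \emph{regular} for $\pi$ if $|\ip{x_a}{\xi_z(\omega_a)}|\le\eta$ for all $a\le i$. By Bessel's inequality, at most $m/\eta^2=N/100$ indices are not regular.

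\paragraph{The analyst.}
The analyst starts at the empty path and runs stages $s=1,\dots,2m$. Each stage has three rounds, padded with zero queries when fewer are needed. All queries are padded to dimension $d_0$.

In stage $s$, at a path $\pi$ of length $i$, the analyst first queries the indicator that $|o_{z,a}|\le(2s+2)\eta$ for all $a\le i$. This can be computed from $X_z$, one slab at a time, because $(2s+2)\eta\le\tau$. It then proceeds as follows.
\begin{enumerate}
\item If the answer is below $1/2$, it deletes the last slab of $\pi$, if there is one.
\item Otherwise, if $i=m$, it queries the bit that $z$ holds at $\pi$. It votes $1$ if the answer is at least $1/2$, and $0$ if not.
\item Otherwise, it queries $g_z(\omega_\pi)/\sqrt2$ and takes a point $x\in\mathcal N$ nearest to $\sqrt2$ times the answer. It then queries the vector
\[
\Big(\tfrac13\,\mathbf 1\big\{|\ip x{g_z(\omega_\pi)}-r|\le2\eta\big\}\Big)_{r\in\mathcal R},
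\]
which has at most five nonzero entries. It picks an $r$ with the largest answer and appends $(x,r)$ to $\pi$.
\end{enumerate}
The queries in cases 2 and 3 are zero on indices that do not hold $\pi$.

\paragraph{Stages with accurate answers.}
Call a stage \emph{corrupt} if one of its answers has error above $0.01$. There are at most $B$ such stages. Consider a stage that is not corrupt and reaches case 2 or 3. Some regular index passes the first test, so
\[
|\theta_a|\le(2s+3)\eta\le\tau-\eta\qquad\text{for all }a\le i.
\]
Hence all regular indices hold $\pi$. By Lemma~\ref{lem:label}(a), applied along the path, the secret of the sharing at $\pi$ is $y$. In case 2, the vote is therefore correct.

In case 3, write $u=u(\omega_\pi)$. The rescaled answer is within $0.01+N^{-1/2}+0.01\sqrt2\le0.05$ of $u$. Thus $\|x-u\|_2\le0.2$ and $\ip xu\in[0.98,1]$. At most $1/\eta^2\le N/100$ indices have $|\ip x{\xi_z(\omega_\pi)}|>\eta$. So the indicator for an $r\in\mathcal R$ within $\eta$ of $\ip xu$ has mean at least $0.98$. The indicator for any $r$ farther than $3\eta$ from $\ip xu$ has mean at most $0.01$. The appended slab therefore has $|\theta|\le3\eta$.

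\paragraph{Counting votes.}
Call stage $s$ \emph{borderline} if some slab of the current path has
\[
(2s+1)\eta<|\theta_a|\le(2s+3)\eta .
\]
Such a slab was appended in a corrupt stage. Its error does not change while it stays on the path, and these intervals are disjoint for different $s$. So at most $B$ stages are borderline. Call a stage \emph{clean} if it is neither corrupt nor borderline.

At the start of stage $s$, let $p$ be the length of the longest prefix of $\pi$ on which $|\theta_a|\le(2s+1)\eta$, and let $\Phi=2p-i$. Initially $\Phi=0$, and always $\Phi\le m$. Increasing $s$ cannot decrease $\Phi$, and any stage decreases it by at most one. In a clean stage there are three possibilities:
\begin{itemize}
\item If $p<i$, some slab has $|\theta_a|>(2s+3)\eta$. No regular index passes the first test, so the analyst backtracks and $\Phi$ increases.
\item If $p=i<m$, all regular indices pass. The analyst appends a slab with $|\theta|\le3\eta$, and $\Phi$ increases.
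\item If $p=i=m$, the analyst votes for $y$, and $\Phi$ is unchanged.
\end{itemize}
At most $2B$ stages are not clean, so the first two possibilities occur at most $m+2B$ times. There are thus at least $2m-2B-(m+2B)=m-4B$ votes for $y$. Wrong votes occur only in corrupt stages, so there are at most $B$ of them. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Consider the Euclidean norm first. Put $m=\lfloor t/6\rfloor$ and $G=\lfloor10^{-6}/\epsilon^2\rfloor$. The constants can be chosen so that $G\ge1$ and $m\ge\log_2(10G)$.

Take $G$ outcomes $(X^{(g)}_z)_{z\in[N]}$ of $\Share_m(y)$, indexed by $g\in[G]$. Let $P$ be the law of $(g,X_z^{(g)})$ for uniform $(g,z)\in[G]\times[N]$. Let $\Pp_y$ consist of all populations of this form.

\paragraph{Part (a).}
The analyst stores all past answers in its state and runs one copy of the analyst of Proposition~\ref{prop:reader} for each $g$. In each round it asks a query with $G$ blocks of dimension $d_0$. On the data point $(g,X)$, block $g$ contains the value at $X$ of the current query of copy $g$, and the other blocks are zero. Each copy receives its block of the answer, multiplied by $G$. The verdict is the majority of all votes. The query dimension is $Gd_0=O(t^9/\epsilon^2)$.

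In an $\epsilon$-accurate round, the squared errors of the copies sum to at most $G^2\epsilon^2\le10^{-6}G$. So at most $G/100$ copies have error above $0.01$. Over $6m$ rounds, there are at most $0.06\,mG$ such answers. By Proposition~\ref{prop:reader}, the votes favor $y$ by at least $mG-0.3\,mG>0$.

\paragraph{Part (b).}
Choose $y$ uniformly, draw the $G$ sharings independently, and take $n\le mG/6$ samples. The indices $(g,z)$ of the samples are independent of $y$ and of the sharings. A given group receives at least $m$ samples with probability at most
\[
\binom nmG^{-m}\le(e/6)^m\le2^{-m}.
\]
So with probability at least $1-G2^{-m}\ge0.9$, every group receives at most $m$ samples. Given any such indices, Proposition~\ref{prop:secret} shows that the sample is independent of $y$. Every test is therefore wrong with probability at least $0.45$ on average, and hence on some $P\in\Pp_0\cup\Pp_1$. Running a mechanism against the analyst and reporting the verdict is a test, which gives the last claim of the theorem.

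\paragraph{The maximum norm.}
We use the reduction of \cite{fgv}. Apply the construction above with accuracy $K_0\epsilon$. With $\phi$ and $W$ from Fact~\ref{fact:kashin}, replace each query $q$ by $\phi\circ q$, and pass $Wa$ to the Euclidean analyst when the answer is $a$. Then
\[
\|Wa-\EE\,q(X)\|_2\le K_0\,\|a-\EE\,\phi(q(X))\|_\infty .
\]
So $\epsilon$-accurate runs in the maximum norm yield $K_0\epsilon$-accurate Euclidean runs. The query dimension doubles, and only the constants change. \qed

\end{document}
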